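\documentclass[conference]{IEEEtran}

\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newcommand{\varx}{\sigma_X^2}
\newcommand{\varE}{\sigma_E^2}
\newcommand{\RKL}{R_{K,L}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\tp}{^{\mathsf{T}}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}
\sloppy

\title{An Elementary Analysis of Delta-Sigma Quantization with Random Binning for Multiple Descriptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Oversampling, noise-shaped lattice quantization and random binning can be combined into a code with $L$ descriptions. By a theorem of Mashiach, \O stergaard and Zamir, when $K$ or all $L$ descriptions are received, this code attains the Gaussian rate-distortion function up to the space-filling loss $\Delta$ of the lattice. We derive their rate and distortion bounds, for every lattice, from a sinc identity, a change of variables and Hadamard's inequality. We also verify all the conditions for decoding the bins, of which the original sketch treats only the sum condition. Decoding succeeds with loss $\Delta$ for every lattice if the quantized streams are permuted among the descriptions from block to block. Without permutations, we obtain loss $\Delta$ when $\Delta$ is below a positive threshold independent of the lattice, and loss at most $(L+1)\Delta$ otherwise.
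\end{abstract}

\section{Introduction}
\label{sec:intro}
Subtracting the dither from the output of a lattice quantizer is an invertible operation: the difference determines both the lattice point and the dither. The entropy of any collection of quantizer outputs, given their dithers, is therefore a differential entropy, up to a constant. It can be bounded from second moments alone, even if the quantizer sits in a feedback loop and some of its outputs are lost.

We apply this observation to the symmetric multiple description (MD) problem, in which a source is represented by $L$ descriptions of equal rate and the decoder receives only some of them. For a Gaussian source and mean squared error, the case $L=2$ was solved in \cite{EGC,Ozarow}. The ``$K$-or-$L$'' problem constrains the distortion when any $K$ descriptions arrive and when all $L$ arrive. Wang and Viswanath \cite{WV} showed that its rate-distortion function (RDF) is attained by the binned random codebooks of Pradhan, Puri and Ramchandran (PPR) \cite{PPR}.

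A structured alternative is dithered delta-sigma quantization (DSQ), introduced for two descriptions in \cite{OZ} and extended to the $1$-or-$L$ problem in \cite{MOZ10}. Mashiach, \O stergaard and Zamir added a binning stage. Their main result \cite[Theorem~2]{MOZ} is that the combined scheme attains the $K$-or-$L$ RDF within $\Delta=\frac12\log_2(2\pi eG_M)$ bit, where $G_M$ is the normalized second moment of the lattice. The only proof we know of is the sketch in \cite{MOZ}. It relies on a cross-correlation lemma, on the Slepian--Wolf theorem for ergodic sources \cite{Cover}, on the rate formula for dithered quantization with feedback \cite{ZKE}, and on entropy rates of filtered vector processes. It then matches the outcome with the PPR formulas and appeals to their optimality.

The proof below needs none of these results. We work with one finite block, bound its entropy by a determinant, and apply Hadamard's inequality. The resulting expression is the RDF itself. Apart from textbook entropy and matrix inequalities \cite{CT}, we use only Parseval's identity and Birkhoff's ergodic theorem. The change of variables is familiar for dithered quantizers without feedback \cite{ZF92}, \cite[Appendix~A]{Koch}; the saving comes from noticing that neither feedback nor erasures affect it. The reconstruction rule is that of \cite{MOZ}, and the union bound for the bins is Cover's \cite{Cover}.

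One point about the binning stage should be made explicit. In \cite[Eq.~(9)]{MOZ}, the rate of the scheme is taken to be the largest per-stream joint entropy rate of $K$ or more streams. We bound this quantity with loss $\Delta$ for the unaltered scheme and every lattice. Decoding, however, also imposes a condition on each proper subset of the received streams. These conditions are not discussed in \cite{MOZ}, and they are not automatic, since the quantized streams need not be exchangeable. We meet them, for every lattice and at no cost in rate, by letting the binning stage permute the streams among the descriptions from block to block. We show separately that the permutations can be dropped once $\Delta$ is small enough, which covers good lattices of all large dimensions. For the remaining lattices, without permutations, we prove decodability only with loss $(L+1)\Delta$.

Section~\ref{sec:scheme} recalls the problem and the scheme, and Section~\ref{sec:main} contains the whole proof of the main theorem. Section~\ref{sec:fixed} is a supplement on binning without permutations, and Section~\ref{sec:conclusion} sums up.

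\section{The $K$-or-$L$ Problem and the DSQ Scheme}
\label{sec:scheme}
Logarithms are to base 2, $\sinc x=\sin(\pi x)/(\pi x)$, and bold letters denote infinite sequences. Stream $i$ of a sequence consists of its samples at times $k\equiv i \pmod L$. For $J\subseteq\{0,\dots,L-1\}$, a superscript $(J)$ restricts a sequence to the streams in $J$.

The source is i.i.d.\ Gaussian with mean zero and variance $\varx$. Fix $1\le K<L$ and distortions $0<d_L<d_K<\varx$. The target rate per description is \cite[Eq.~(1)]{MOZ}
\begin{align}
\RKL&=\frac1{2K}\log\frac{(L-K)(\varx-d_L)}{L(d_K-d_L)}\nonumber\\
&\quad+\frac1{2L}\log\frac{K\varx(d_K-d_L)}{(L-K)d_L(\varx-d_K)}.
\label{eq:RKL}
\end{align}
By \cite{WV}, this is the RDF when both distortion constraints are active. Our proofs use \eqref{eq:RKL} only as a formula.

\textbf{Lattice:} Let $\Lambda\subset\mathbb{R}^M$ be a lattice with nearest-neighbor quantizer $Q$ and Voronoi cell $\mathcal V$ of volume $v$. Let $\varE$ be the second moment per dimension of the uniform law on $\mathcal V$, and put
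\begin{equation}
G_M=\varE/v^{2/M},\qquad \Delta=\tfrac12\log(2\pi eG_M).
\label{eq:G}
\end{equation}
Scaling $\Lambda$ gives any desired $\varE$ and leaves $\Delta$ unchanged. There are ``good'' lattices for which $\Delta\to0$ as $M\to\infty$ \cite{ZF96}. The source samples are grouped into vectors $X_m\in\mathbb R^M$, $m\in\mathbb Z$, and filters act on each coordinate. Variances, covariances and distortions are averaged over the $M$ coordinates.

\textbf{DSQ scheme:} Oversampling by $L$ gives $\bs A=U\bs X$, where $U_{km}=\sinc(k/L-m)$. The noise-shaping filter $C(z)=1+\sum_{l\ge1}c_lz^{-l}$ has a parameter $\delta>0$ and satisfies
\begin{equation}
|C(e^{jw})|^2=\begin{cases}\delta^{1-L},&|w|\le\pi/L,\\ \delta,&\pi/L<|w|\le\pi.\end{cases}
\label{eq:filter}
\end{equation}
The dithers $Z_k$ are i.i.d., uniform over a basic cell $\mathcal P$ of $\Lambda$, independent of the source, and known to the decoder. For $k\ge0$ the encoder computes
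\begin{align*}
A'_k&=A_k+\textstyle\sum_{l\ge1}c_lE_{k-l},& W_k&=Q(A'_k+Z_k),\\
\hat A_k&=W_k-Z_k,& E_k&=\hat A_k-A'_k.
\end{align*}
To start the loop in steady state, the $E_k$ with $k<0$ are drawn independently and uniformly from $-\mathcal V$. Given the source and all earlier errors, $A'_k$ is fixed and $A'_k+Z_k$ is uniform modulo $\Lambda$, so $E_k$ is uniform on $-\mathcal V$. Hence $\bs E$ is i.i.d., has mean zero and is independent of $\bs X$, and
\begin{equation}
\hat{\bs A}=U\bs X+\bs\epsilon,\qquad \epsilon_k=E_k+\textstyle\sum_{l\ge1}c_lE_{k-l}.
\label{eq:channel}
\end{equation}
In the analysis, \eqref{eq:channel} also defines $\hat A_k$ for $k<0$. The $L$ streams of lattice points $W_k$ are passed to the binning stage.

\section{Analysis of the DSQ Scheme with Random Binning}
\label{sec:main}
We first compute the distortion and bound the entropy of any $t$ streams. We then choose $\varE$ and $\delta$ and decode the bins. Throughout,
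\[
a=\varE\delta,\qquad \kappa=\frac aL(1-\delta^{-L}),\qquad b=\varx-\kappa.
\]

\subsection{The Distortion}
Parseval's identity for $e^{jxw}$ and $e^{jyw}$ on $[-\pi,\pi]$ reads $\sum_n\sinc(x-n)\sinc(y-n)=\sinc(x-y)$. Let $U_J$ consist of the rows of $U$ in the streams $J$, and let $t=|J|\ge1$. Applying the identity to two rows, and to two columns within each stream, gives
\begin{equation}
(UU\tp)_{kl}=\sinc\frac{k-l}{L},\qquad U_J\tp U_J=tI.
\label{eq:frame}
\end{equation}
By \eqref{eq:filter}, the spectrum of $\bs\epsilon$ is the constant $a$, lowered by $L\kappa$ on $|w|\le\pi/L$. Taking the inverse Fourier transform,
\begin{equation}
\Cov\bs\epsilon=aI-\kappa UU\tp,\qquad \Cov\hat{\bs A}=aI+bUU\tp.
\label{eq:cov}
\end{equation}
By \eqref{eq:frame} and \eqref{eq:cov}, $\frac1tU_J\tp\hat{\bs A}^{(J)}$ equals $\bs X$ plus independent noise with covariance $t^{-2}(at-\kappa t^2)I=\nu_tI$. Multiplying it by $\varx/(\varx+\nu_t)$ yields the distortion
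\begin{equation}
d(t)=\frac{\varx\nu_t}{\varx+\nu_t},\qquad \nu_t=\frac at-\kappa.
\label{eq:dist}
\end{equation}
Note that $\nu_t\ge\nu_L=a\delta^{-L}/L>0$, and hence $a+tb=t(\varx+\nu_t)>0$.

\subsection{The Entropy of a Block}
A \emph{block} consists of $N$ consecutive samples of each stream, and so corresponds to $MN$ source samples. We write $W$, $Z$ and $\hat A$ for the first block, $0\le k<NL$. Define
\begin{equation}
g(t)=\frac t2\log\delta+\frac12\log\Big(1+\frac{tb}a\Big).
\label{eq:g}
\end{equation}
This function is concave on $[0,L]$, and $g(0)=0$.

\begin{lemma}\label{lem:entropy}
For every set $J$ of $t$ streams, as $N\to\infty$,
\begin{align}
H(W^{(J)}|Z^{(J)})&=h(\hat A^{(J)})-tN\log v\label{eq:identity}\\
&\le MN\big(g(t)+t\Delta\big)+o(N).\label{eq:upper}
\end{align}
\end{lemma}

\begin{IEEEproof}
The sets $\lambda-\mathcal P$, $\lambda\in\Lambda$, tile $\mathbb R^M$, so $\hat A_k$ determines $(W_k,Z_k)$. Since $Z^{(J)}$ is uniform, the density of $\hat A^{(J)}$ at the point $\lambda-z$, for $\lambda\in\Lambda^{tN}$ and $z\in\mathcal P^{tN}$, is
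\[
v^{-tN}\Pr\big(W^{(J)}=\lambda\mid Z^{(J)}=z\big).
\]
Taking the expected negative logarithm gives \eqref{eq:identity}.

Let $F$ consist of the $tN$ rows of $U_J$ that belong to the block. By \eqref{eq:cov}, the Gaussian maximum-entropy bound for each of the $M$ coordinates, and the concavity of $\log\det$,
\[
h(\hat A^{(J)})\le\tfrac M2\log\det\big(2\pi e(aI+bFF\tp)\big).
\]
With \eqref{eq:G} and $a=\varE\delta$, this bounds \eqref{eq:identity} by
\begin{equation}
MNt\big(\tfrac12\log\delta+\Delta\big)+\tfrac M2\log\det\big(I+\tfrac baFF\tp\big).
\label{eq:det}
\end{equation}
The matrix $I+\frac baF\tp F$ is positive definite, because $0\preceq F\tp F\preceq tI$ and $a+tb>0$. Let $u_m$ be the squared norm of column $m$ of $F$. Hadamard's inequality gives
\[
\det\big(I+\tfrac baFF\tp\big)=\det\big(I+\tfrac baF\tp F\big)\le\prod_m\big(1+\tfrac bau_m\big)
\]
(keep finitely many columns and pass to the limit).

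By \eqref{eq:frame}, we have $u_m\le t$ and $\sum_mu_m=tN$, and $u_m\to t$ as $\min(m,N-m)\to\infty$. Thus $\sum_{0\le m<N}(t-u_m)=o(N)$, and the remaining $u_m$ add up to this same quantity. As $\log(1+bu/a)$ is Lipschitz on $[0,t]$, the logarithm of the product is $N\log(1+tb/a)+o(N)$. Substituting in \eqref{eq:det} proves \eqref{eq:upper}.
\end{IEEEproof}

\subsection{Attaining the $K$-or-$L$ RDF}
The binning stage takes $P$ consecutive blocks. For block $p$ it uses an independent, uniformly random permutation $\tau_p$ of the streams, known to the decoder. Let $D_{i,p}$ be the lattice points of stream $\tau_p(i)$ in block $p$. Description $i$ is the bin index of $(D_{i,1},\dots,D_{i,P})$. Bins are drawn uniformly from $\lceil2^{PMNR}\rceil$ values, independently for each $i$ and each possible sequence.

Let $\Theta_p$ consist of $\tau_p$ and the dithers of block $p$. Inside an entropy we take $p=1$ and omit it, and $D_S$ stands for $(D_i)_{i\in S}$. A receiver \emph{achieves} a distortion if suitable $N$ and $P$ bring its expected distortion within any prescribed margin above that value.

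\begin{lemma}\label{lem:binning}
Let the $\tau_p$ be as above, or let them all be the identity. Suppose that, for all large $N$,
\begin{equation}
H(D_S|D_{J\setminus S},\Theta)<|S|MNR
\label{eq:SW}
\end{equation}
whenever $|J|=K$ and $\emptyset\ne S\subseteq J$. Then every receiver with $t\ge K$ descriptions achieves distortion $d(t)$.
\end{lemma}

\begin{IEEEproof}
Fix a large $N$ and a $K$-set $J$. Choose $\rho<MNR$ such that every left-hand side of \eqref{eq:SW} is below $|S|\rho$, and let $q_S$ be the conditional law of $D_S$ given $(D_{J\setminus S},\Theta)$. Call a candidate $(y_{i,p})_{i\in J,\,p\le P}$ \emph{typical} if
\[
\prod_{p=1}^Pq_S(y_{S,p}|y_{J\setminus S,p},\Theta_p)\ge2^{-P|S|\rho}\quad\text{for all }\emptyset\ne S\subseteq J.
\]
The decoder looks for a typical candidate in the received bins.

Since $\hat A_k$ determines $(W_k,Z_k)$, by \eqref{eq:channel} the blocks are a shift-invariant function of the i.i.d.\ sequences $\bs X,\bs E,\bs\tau$. They are therefore stationary and ergodic, and by the ergodic theorem the true candidate is typical with probability tending to one as $P\to\infty$. The product above sums to one over the components in $S$. Hence at most $2^{P|S|\rho}$ typical candidates differ from the true one in exactly the components $S$. Each falls in the received bins with probability at most $2^{-P|S|MNR}$, so the error probability tends to zero. A receiver with more than $K$ descriptions decodes them $K$ at a time.

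In each block the receiver now knows $t$ streams of $\hat{\bs A}$. Truncate the estimator of \eqref{eq:dist} to $r$ source periods on either side, and clip its output to a ball. For large $r$ and a large ball, both chosen before $N$, this costs arbitrarily little distortion. Output zero at the $O(r)$ positions per block where the window leaves the block, at a cost of $O(r/N)$. Finally, the output is bounded and the $\|X_m\|^2$ are uniformly integrable, so the cost of decoding errors vanishes as $P\to\infty$.
\end{IEEEproof}

We can now prove the theorem of \cite{MOZ}. Its first two parts do not involve the permutations, and the left-hand side of \eqref{eq:rate} is the rate assigned to the scheme in \cite[Eq.~(9)]{MOZ}.

\begin{theorem}\label{thm:main}
Let $1\le K<L$ and $0<d_L<d_K<\varx$. For every $M$-dimensional lattice, there are a scale $\varE$ and a filter parameter $\delta$ for which the DSQ scheme has the following properties.
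\begin{enumerate}
\item Any $K$ streams give distortion $d(K)=d_K$, and all $L$ streams give distortion $d(L)=d_L$.
\item The quantizer outputs satisfy
\begin{equation}
\max_{|J|\ge K}\limsup_{N\to\infty}\frac{H(W^{(J)}|Z^{(J)})}{MN|J|}\le\RKL+\Delta.
\label{eq:rate}
\end{equation}
\item With random binning of the permuted streams at any rate $R>\RKL+\frac12\log(2\pi eG_M)$, every receiver with $t\ge K$ descriptions achieves distortion $d(t)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:dist}, part 1 prescribes values $\nu_K>\nu_L>0$. They are realized by
\[
a=\frac{KL(\nu_K-\nu_L)}{L-K},\qquad \delta^L=\frac a{L\nu_L},\qquad \varE=\frac a\delta.
\]

Substituting \eqref{eq:dist} in \eqref{eq:RKL}, the arguments of the two logarithms become
\[
\frac{(L-K)(\varx+\nu_K)}{L(\nu_K-\nu_L)}=1+\frac{Kb}a,\quad
\frac{K(\nu_K-\nu_L)}{(L-K)\nu_L}=\delta^L.
\]
Thus $\RKL=g(K)/K$. By concavity, $g(t)/t\le g(K)/K$ for $t\ge K$, so part 2 follows from Lemma~\ref{lem:entropy}.

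For part 3, note that $H(D_T|\Theta)$ is the average of $H(W^{(J)}|Z)$ over all $J$ with $|J|=|T|$. Call it $f(|T|)$. Its increments are the entropies $H(D_i|D_T,\Theta)$ with $i\notin T$, which do not increase as $T$ grows, and $f(0)=0$. For $s=|S|$, the left-hand side of \eqref{eq:SW} is therefore
\[
f(K)-f(K-s)\le\frac sKf(K).
\]
By part 2, this is less than $sMNR$ for large $N$, and Lemma~\ref{lem:binning} applies.
\end{IEEEproof}

\begin{remark}
The last step is Han's inequality \cite{Han}, and time-sharing is a standard way to symmetrize an MD code (see, e.g., \cite{CTBH}). The permutations supply the symmetry that the test channel of \cite{PPR} has by construction.
\end{remark}

\begin{remark}
The proof does not use the Gaussianity of the source. Theorem~\ref{thm:main} holds for every i.i.d.\ source with mean zero and variance $\varx$, with $\RKL$ still given by \eqref{eq:RKL}.
\end{remark}

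\section{Random Binning without Permutations}
\label{sec:fixed}
Suppose now that description $i$ always carries stream $i$, as in \cite{MOZ}. To verify \eqref{eq:SW} for proper subsets, we show that \eqref{eq:upper} is nearly tight. The auxiliary Gaussian sequence used for this is the device of Ozarow's converse \cite{Ozarow}.

\begin{theorem}\label{thm:fixed}
Let $1\le K<L$ and $0<d_L<d_K<\varx$, with a Gaussian source. There is a $\Delta_0>0$, independent of the lattice, such that the DSQ scheme with suitable $\varE$ and $\delta$, and with random binning without permutations, achieves $(d_K,d_L)$ at every rate $R>\RKL+\Delta$ if $\Delta\le\Delta_0$. For every lattice, it does so at every rate $R>\RKL+(L+1)\Delta$.
\end{theorem}

\begin{IEEEproof}
Take the parameters of Theorem~\ref{thm:main}. We may assume that $\kappa\ge0$ and $b\ge0$. Indeed, if $\kappa<0$, lower $d_L$ until $\kappa=0$; then $g(K)/K=\frac1{2K}\log(\varx/d_K)$. If $b<0$, lower $d_K$ until $b=0$; then $g(K)/K=\frac1{2L}\log(\varx/d_L)$. By Shannon's converse, each value is a lower bound on the rate of every code for the original pair. By Theorem~\ref{thm:main} with $\Delta\to0$, it is thus at most the original $\RKL$.

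If $b=0$ or $K=1$, then $g(1)=\RKL$, and \eqref{eq:SW} follows for every $R>\RKL+\Delta$ by applying Lemma~\ref{lem:entropy} to single streams. Otherwise $g$ is strictly concave, so
\[
\mu=\min_{t=1,\dots,K-1}\big(g(t)-t\RKL\big)>0.
\]

Write $\bs X=\bs B+\bs X'$, where $\bs B$ and $\bs X'$ are independent white Gaussian sequences with variances $b$ and $\kappa$. By \eqref{eq:cov}, $\hat{\bs A}-U\bs B$ has covariance $aI$, and it is independent of $\bs B$. The dither is independent of $\bs B$, so \eqref{eq:identity} also holds given $\bs B$. Hence, for each stream $i$,
\begin{equation}
H(W^{(i)}|\bs B,Z)\le MN\big(\tfrac12\log\delta+\Delta\big).
\label{eq:one}
\end{equation}

Next, data from which $n$ independent Gaussians of variance $\sigma^2$ can be estimated with distortion $d$ carry at least $\frac n2\log(\sigma^2/d)$ bits about them \cite{CT}. For a set $T$ of $t\ge1$ streams, $\frac1tU_T\tp\hat{\bs A}^{(T)}$ is $\bs B$ plus independent noise of variance $a/t$. Likewise, $\frac1LU\tp\hat{\bs A}-\bs B$ is $\bs X'$ plus independent noise of variance $\nu_L$, and $1+\kappa/\nu_L=\delta^L$. Scale these estimates optimally, and truncate them to the block as in Lemma~\ref{lem:binning}. Since $\bs B$, $\bs X'$ and $Z$ are independent, we obtain
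\begin{align}
I(\bs B;W^{(T)}|Z)&\ge\tfrac{MN}2\log(1+tb/a)-o(N),\label{eq:side}\\
H(W|\bs B,Z)&\ge I(\bs X';W|\bs B,Z)\nonumber\\
&\ge\tfrac{MN}2\log\delta^L-o(N).\label{eq:central}
\end{align}
(The last bound is trivial if $\kappa=0$.) Combining \eqref{eq:one}--\eqref{eq:central},
\begin{align*}
H(W^{(T)}|Z)&\ge I(\bs B;W^{(T)}|Z)+H(W|\bs B,Z)\\
&\qquad-\textstyle\sum_{i\notin T}H(W^{(i)}|\bs B,Z)\\
&\ge MN\big(g(t)-(L-t)\Delta\big)-o(N).
\end{align*}

Now let $|J|=K$, let $S$ be a nonempty proper subset of $J$, and put $T=J\setminus S$. Subtracting the last bound from \eqref{eq:upper} gives
\[
\frac{H(W^{(S)}|W^{(T)},Z)}{MN}\le|S|(\RKL+\Delta)+L\Delta-\mu+o(1).
\]
The case $S=J$ is \eqref{eq:upper} itself. So \eqref{eq:SW} holds whenever $R>\RKL+\Delta+\max(0,L\Delta-\mu)$, and Lemma~\ref{lem:binning} proves both claims with $\Delta_0=\mu/L$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conclusion}
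The DSQ output has covariance $aI+bUU\tp$, and any $t$ streams satisfy $U_J\tp U_J=tI$, whether or not they form a uniform sampling pattern. Together with the invertibility of dither subtraction, these two facts give the distortions and the rate bound of \cite{MOZ} for every lattice. The bins can be decoded at that rate if the streams are permuted, or if $\Delta\le\Delta_0$. We do not know whether the permutations can be dropped at no cost for all other lattices.

\begin{thebibliography}{99}

\bibitem{EGC}
A.~El~Gamal and T.~M. Cover, ``Achievable rates for multiple descriptions,'' \emph{IEEE Trans. Inf. Theory}, vol.~28, no.~6, pp.~851--857, 1982.

\bibitem{Ozarow}
L.~Ozarow, ``On a source-coding problem with two channels and three receivers,'' \emph{Bell Syst. Tech. J.}, vol.~59, no.~10, pp.~1909--1921, 1980.

\bibitem{WV}
H.~Wang and P.~Viswanath, ``Vector Gaussian multiple description with two levels of receivers,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~1, pp.~401--410, 2009.

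\bibitem{PPR}
S.~S. Pradhan, R.~Puri, and K.~Ramchandran, ``$n$-channel symmetric multiple descriptions, part I: $(n,k)$ source-channel erasure codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~1, pp.~47--61, 2004.

\bibitem{OZ}
J.~\O stergaard and R.~Zamir, ``Multiple-description coding by dithered delta-sigma quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~10, pp.~4661--4675, 2009.

\bibitem{MOZ10}
A.~Mashiach, J.~\O stergaard, and R.~Zamir, ``Multiple description delta-sigma quantization with individual and central receivers,'' in \emph{Proc. IEEE 26th Conv. Electrical and Electronics Engineers in Israel}, 2010, pp.~942--946.

\bibitem{MOZ}
A.~Mashiach, J.~\O stergaard, and R.~Zamir, ``Sampling versus random binning for multiple descriptions of a bandlimited source,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2013, arXiv:1311.4634.

\bibitem{Cover}
T.~M. Cover, ``A proof of the data compression theorem of Slepian and Wolf for ergodic sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~21, no.~2, pp.~226--228, 1975.

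\bibitem{ZKE}
R.~Zamir, Y.~Kochman, and U.~Erez, ``Achieving the Gaussian rate-distortion function by prediction,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~7, pp.~3354--3364, 2008.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{ZF92}
R.~Zamir and M.~Feder, ``On universal quantization by randomized uniform/lattice quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, no.~2, pp.~428--436, 1992.

\bibitem{Koch}
T.~Koch, ``On the capacity of the dither-quantized Gaussian channel,'' arXiv:1401.6787, 2014.

\bibitem{ZF96}
R.~Zamir and M.~Feder, ``On lattice quantization noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, no.~4, pp.~1152--1159, 1996.

\bibitem{Han}
T.~S. Han, ``Nonnegative entropy measures of multivariate symmetric correlations,'' \emph{Inf. Control}, vol.~36, no.~2, pp.~133--156, 1978.

\bibitem{CTBH}
J.~Chen, C.~Tian, T.~Berger, and S.~S. Hemami, ``Multiple description quantization via Gram--Schmidt orthogonalization,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~12, pp.~5197--5217, 2006.

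\end{thebibliography}

\end{document}
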